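\documentclass[10pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{A Maximum Principle under Quasinormality and a Local Error Bound for Optimal Control Problems with Vanishing Constraints and Arbitrary Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relaxed optimal control problems with finitely many modes, in which the state constraint of a mode vanishes while that mode is switched off. Under a local constraint qualification modelled on quasinormality, we prove a nondegenerate maximum principle with no assumption on the set of switching times. The regions of the modes may be arbitrary closed sets. The qualification holds at transversal crossings of a smooth interface and, under normal controllability, also at corners. The costate is bounded, but a polyhedral example shows that it cannot in general be chosen of bounded variation. A second example shows that the qualification cannot be dropped. With the maximum taken over the current mode, the principle also applies to mixed-integer minimizers, provided each mode has convex velocity sets. Under a pointwise form of the qualification we prove a local error bound of Filippov type for the associated discontinuous differential inclusion.
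\end{abstract}

\section{Introduction}

This paper is about the following optimal control problem with vanishing constraints:
\begin{equation}\tag{P}
\begin{aligned}
\min~~&\varphi(x(0),x(T))\\
{\rm s.t.}~~&\dot x(t)=\textstyle\int_U f(x(t),u)\,d\mu_t(u),\\
&H_i(t):=\mu_t(U_i)\geqslant0,\qquad G_i(x(t))\,H_i(t)\leqslant0\qquad\forall~i=1,\dots,q,\\
&x(0)\in S_0,\quad x(T)\in S_1 .
\end{aligned}
\end{equation}
The control set $U$ is the disjoint union of the sets $U_1,\dots,U_q$, one for each \emph{mode}, and $\mu_t$ is a probability measure on $U$. The relations involving $t$ hold almost everywhere. Thus mode $i$ may be used only in the region $C_i=\{x\mid G_i(x)\leqslant0\}$, and this restriction vanishes whenever its weight $H_i$ is zero. Problem (P) is the convexification of a mixed-integer control problem with mode-dependent state constraints \cite{KLM,PG}. It also describes controlled Filippov systems and problems whose dynamics and cost jump from one region to another \cite{BBC,BH}.

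Discretizing (P) gives a mathematical program with vanishing constraints (MPVC), a class introduced by Achtziger and Kanzow \cite{AK}. Khare and Nath \cite{KN} treated MPVC by the penalty approach of Bertsekas and Ozdaglar \cite{BO}. They derived Fritz John conditions, excluded abnormal multipliers by a quasinormality condition, and related this condition to a local error bound. The finite dimensional theory has since been refined considerably, see \cite{AHPS,BCH,Harder}.

In continuous time the Fritz John approach meets an obstacle at the first switch. Suppose that a trajectory passes from a mode confined to $\{\psi\leqslant0\}$ to a mode confined to $\{\psi\geqslant0\}$. Both constraints are active at the switching time, with opposite gradients. Two equal Dirac masses, together with the zero costate, then satisfy the Fritz John conditions whether the trajectory is optimal or not.

The usual remedy is to assume that the switching structure is finite. This is done in the hybrid maximum principles \cite{DK,GP,Suss}, which on the other hand allow state resets and nonconvex velocity sets. For regional problems, \cite{BBB,HT} assume finitely many transversal crossings. In \cite{BBT} arcs along an interface are allowed, but their accumulation is excluded. Weaker hypotheses on the trajectory are known to suffice when only the running cost jumps across the boundary of one set \cite{Aseev,BBR}. We know of no nondegenerate maximum principle for discontinuous dynamics that covers accumulating switches, corners and general contact sets.

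We prove such a principle. Its only hypothesis beyond the regularity of the data is a local constraint qualification, which we call quasinormality by analogy with \cite{KN}. The results are as follows.
\begin{enumerate}
\item Under quasinormality, a minimizer has a cost multiplier $\alpha$ and a bounded costate $p$ with $\alpha+\|p\|_{L^1}>0$ (Theorem \ref{main}). The degenerate multipliers described above are thereby excluded. The switching signal is only measurable and the regions are only closed. At controllable junctions, the maximum condition can be imposed even at single instants (Theorem \ref{junction}).
\item The usual form of the maximum principle, with finite measures as multipliers of the state constraints, is false for (P). In Example \ref{spiral} the data are polyhedral, every mode is locally controllable, and every nonzero costate has infinite variation. We therefore state the adjoint equation as a family of inequalities, tested against vector fields that point into the regions.
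\item Under a pointwise form of quasinormality, every arc with a uniformly small residual is close to an exact trajectory, up to a small change of time. The distance is linear in the integral of the residual (Theorem \ref{eb}). Estimates of this kind go back to Filippov \cite{Fil} for Lipschitz inclusions. They are also known for one-sided Lipschitz inclusions \cite{DF} and under state constraints \cite{FR}.
\end{enumerate}

Several ingredients are classical. Freezing the sets on which the modes may act, while varying the speed of time, is the time change of Dubovitskii and Milyutin \cite{DM}. Nontriviality in terms of the costate alone was studied for pure state constraints by Arutyunov and Aseev \cite{AA}. Describing a momentum at a boundary through its tangential components follows the generalized bicharacteristics of Melrose and Sj\"ostrand \cite{MS}. The main new step is Lemma \ref{compact}, which gives compactness of the costates without any bound on the multipliers of the state constraints.

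Section 2 contains the definitions. Section 3 derives asymptotic Fritz John conditions, which need no qualification. Section 4 introduces quasinormality and gives the maximum principle and the examples. The error bound is proved in Section 5, and Section 6 concludes.

\section{Preliminaries}

Throughout, $U_1,\dots,U_q$ are nonempty compact metric spaces. The maps $f:\R^n\times U\to\R^n$ and $D_xf$ are continuous and bounded; boundedness is no restriction, since all arguments are local. The function $\varphi$ is $C^1$, and $S_0,S_1,C_1,\dots,C_q$ are nonempty closed sets. Controls are weak-$*$ measurable, and the final time $T>0$ is free. A running cost, a $C^1$ dependence on time and a fixed horizon are included by adding state variables. A state variable with derivative $1$ is called a \emph{clock}.

For a finite signed measure $\beta$ on $U$, we write $f(x,\beta)=\int f(x,u)\,d\beta(u)$, and $\|\beta\|$ is the total variation. We write $d_C$ for the distance to a set $C$, and $a^+=\max\{a,0\}$. For a nonempty set $I$ of modes, let
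\[
F_I(x)=\conv\{f(x,u)\mid u\in U_i,\ i\in I\},\qquad M_I(x,\xi)=\max_{w\in F_I(x)}\ip{\xi}{w}.
\]
For $x\in\mathcal C:=C_1\cup\dots\cup C_q$, let
\[
I(x)=\{i\mid x\in C_i\},\qquad F(x)=F_{I(x)}(x),\qquad M(x,\xi)=M_{I(x)}(x,\xi).
\]
Each $F_I$ is Lipschitz, whereas $F$ is in general discontinuous. By measurable selection, the arcs satisfying the dynamics and the vanishing constraints of (P) are exactly the solutions of $\dot x\in F(x)$.

An admissible process is a \emph{strong local minimizer} if it is optimal among the admissible processes whose final times are close to its own and whose trajectories, extended as constants, are uniformly close to its own. In Sections 2--4 we fix an admissible process $(x^*,\mu^*)$ on $[0,T]$, with cost $\varphi^*$. The two partial gradients of $\varphi$ at $(x^*(0),x^*(T))$ are denoted by $\nabla_0\varphi$ and $\nabla_1\varphi$.

\begin{Definition}\textbf{Inward fields:}
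A $C^1$ vector field $X$ on $\R^n$ is \emph{inward} for a closed set $C$ on an open set $O$ if $\ip{\zeta}{X(y)}\leqslant0$ for every $y\in C\cap O$ and every proximal normal $\zeta$ to $C$ at $y$. It is inward \emph{near} $z$ if this holds on some neighbourhood of $z$.
\end{Definition}

This is the case, for example, if the forward trajectories of $X$ starting in $C\cap O$ remain in $C$ for a short time. Let $\pi$ be a point of $C$ nearest to $y$. Then $y-\pi$ is a proximal normal at $\pi$. So if $X$ is inward near $\pi$ and $\ell$-Lipschitz on a ball containing $y$ and $\pi$, then
\begin{equation}\label{inw}
\ip{y-\pi}{X(y)}\leqslant\ip{y-\pi}{X(y)-X(\pi)}\leqslant\ell\,d_C(y)^2 .
\end{equation}

\begin{Definition}\textbf{Branches:}
A \emph{branch} is a family $E=(E_1,\dots,E_q)$ of measurable subsets of $[0,T]$ such that $x^*(t)\in C_i$ for all $t\in E_i$, and $\mu^*_t(U_i)=0$ for almost all $t\notin E_i$. We put $I_E(t)=\{i\mid t\in E_i\}$. The \emph{largest} branch has $E_i=\{t\mid x^*(t)\in C_i\}$. In the \emph{smallest} branch, $E_i$ is the set of density points of $\{t\mid\mu_t^*(U_i)>0\}$.
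\end{Definition}

A \emph{variation in $E$} is a pair $(y_0,\beta)$, where $y_0\in\R^n$ and $(\beta_t)_{t\in[0,T]}$ is an essentially bounded, weak-$*$ measurable family of nonnegative measures on $U$, with $\beta_t(U_i)=0$ for almost all $t\notin E_i$. Its trajectory solves $\dot y=f(y,\beta_t)$, $y(0)=y_0$. The variation is \emph{feasible} if $y(0)\in S_0$, $y(T)\in S_1$ and $y(t)\in C_i$ for almost all $t\in E_i$ and all $i$. The distance between two variations is
\begin{equation}\label{metric}
\max\big\{|y_0-y_0'|,\ \operatorname*{ess\,sup}_t\|\beta_t-\beta'_t\|\big\}.
\end{equation}

\begin{Definition}\label{opt}
The process is \emph{optimal on $E$} if there is $\rho\in(0,1)$ such that $\varphi(y(0),y(T))\geqslant\varphi^*$ for every feasible variation in $E$ within distance $\rho$ of $(x^*(0),\mu^*)$.
\end{Definition}

\begin{Remark}\label{apply}
In the new time $\int_0^t\beta_s(U)\,ds$, such a variation becomes an admissible process of (P). Its trajectory and final time differ from those of $x^*$ by $O(\rho)$. Hence a strong local minimizer of (P) is optimal on every branch.

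Consider also the mixed-integer problem, in which each $\mu_t$ must be a Dirac mass, and suppose that all the sets $f(x,U_i)$ are convex. A variation in the smallest branch uses one mode at a time, so Filippov's selection lemma realizes it by an ordinary control. Hence a strong local minimizer of the mixed-integer problem is optimal on its smallest branch.
\end{Remark}

Given a branch, we call $C_i$ \emph{binding at $\tau$} if $\tau\in\cl E_i$ and $x^*(\tau)\in\partial C_i$. Let $\mathcal X(\tau)$ be the set of $C^1$ fields that are inward near $x^*(\tau)$ for every set binding at $\tau$. A \emph{test pair} $(X,J)$ consists of a compact interval $J\subset[0,T]$ and a field $X$ belonging to $\mathcal X(t)$ for all $t\in J$. Every $X\in\mathcal X(\tau)$ forms a test pair with some neighbourhood of $\tau$ in $[0,T]$. We put
\[
B_X(t)=DX(x^*(t))\,\dot x^*(t)-D_xf(x^*(t),\mu^*_t)\,X(x^*(t)).
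\]

\begin{Definition}\label{mult}\textbf{Multipliers:}
A pair $(\alpha,p)\in[0,\infty)\times L^\infty(0,T;\R^n)$ is a \emph{multiplier for $E$} if the following conditions hold.
\begin{enumerate}
\item[(i)] \emph{Maximum condition.} For almost all $t$,
\[
\ip{p(t)}{\dot x^*(t)}=M_{I_E(t)}(x^*(t),p(t))=0 .
\]
\item[(ii)] \emph{Adjoint inequality.} For every test pair $(X,J)$, the function $m_X(t)=\ip{p(t)}{X(x^*(t))}$ satisfies
\begin{equation}\label{adj}
m_X(t)\leqslant m_X(s)+\int_s^t\ip{p}{B_X}
\end{equation}
for all $s<t$ in $J$ outside a null set.
\item[(iii)] \emph{Transversality.} If $0\in J$ and $X$ is inward for $S_0$ near $x^*(0)$, then \eqref{adj} also holds for $s=0$ and almost all $t\in J$, with $m_X(0):=\alpha\ip{\nabla_0\varphi}{X(x^*(0))}$. If $T\in J$ and $X$ is inward for $S_1$ near $x^*(T)$, it also holds for $t=T$ and almost all $s\in J$, with $m_X(T):=-\alpha\ip{\nabla_1\varphi}{X(x^*(T))}$.
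\end{enumerate}
\end{Definition}

\begin{Remark}\label{classical}
By (ii), $m_X$ agrees almost everywhere on $J$ with the sum of a nonincreasing and a Lipschitz function. It therefore has one-sided essential limits $m_X(\tau\pm)$. If both $X$ and $-X$ lie in $\mathcal X(\tau)$, then $m_X$ is Lipschitz near $\tau$ and $\dot m_X=\ip p{B_X}$. This gives the familiar conditions.
\begin{enumerate}
\item[(a)] If no set is binding at $\tau$, constant fields give $-\dot p=D_xf(x^*,\mu^*_t)^\top p$ near $\tau$.
\item[(b)] Suppose that, in $C^2$ local coordinates $(\psi,z)$, the binding sets are defined by conditions on $\psi$ alone. Then the component $p_z$ is Lipschitz near $\tau$ and satisfies its adjoint equation, however the trajectory meets the boundaries. At an isolated crossing of a hypersurface, $p$ can therefore jump only in the normal direction.
\item[(c)] If the only binding set is $\{\psi\leqslant0\}$, with $\psi$ of class $C^2$ and $\nabla\psi\neq0$, the jump is a nonnegative multiple of $\nabla\psi$.
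\end{enumerate}
\end{Remark}

\begin{Remark}
In the notation of \cite{KN}, the number $-M_{\{i\}}(x^*,p)$ plays the part of $\eta_i^H$, and the slack in \eqref{adj} plays the part of $\eta^G$. The largest branch corresponds to $\eta^H_i\geqslant0$ on the biactive set, and the smallest branch to $\eta_i^G=0$ there. S-stationarity asks for both at once. This is too much even in Fritz John form and in finite dimensions, contrary to \cite[Theorems 3.2 and 4.2]{KN}. Indeed, for minimizing $-x$ with $G(x)=H(x)=x$, the conditions $-\alpha+\eta^G-\eta^H=0$, $\eta^G=0$ and $\alpha,\eta^H\geqslant0$ have only the zero solution. For this reason we work branch by branch.
\end{Remark}

Finally, we measure the failure of the maximum condition by
\[
D(t,\xi)=\max\big\{M_{I_E(t)}(x^*(t),\xi),\ -\ip{\xi}{\dot x^*(t)}\big\}.
\]
This function is convex and positively homogeneous in $\xi$, with a Lipschitz constant independent of $t$. Since $\dot x^*(t)\in F_{I_E(t)}(x^*(t))$, for almost all $t$ we have
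\begin{equation}\label{Dlow}
D(t,\xi)\geqslant|M_{I_E(t)}(x^*(t),\xi)|\quad\text{and}\quad D(t,\xi)\geqslant|\ip\xi{\dot x^*(t)}| .
\end{equation}
So condition (i) says exactly that $D(t,p(t))=0$ almost everywhere.

\section{Fritz John type Stationary Conditions}

We first show that the conditions of Definition \ref{mult} can always be satisfied approximately.

\begin{Definition}\label{asym}
A sequence $(\alpha_k,p_k)\in[0,\infty)\times L^\infty$ with $\alpha_k+\|p_k\|_{L^1}=1$ is an \emph{asymptotic multiplier for $E$} if there are continuous arcs $y_k$, converging uniformly to $x^*$, with the following properties.
\begin{enumerate}
\item[(i)] $\int_0^TD(t,p_k(t))\,dt\to0$.
\item[(ii)] For every test pair $(X,J)$ there are numbers $e_k\to0$ such that $m_k=\ip{p_k}{X(y_k)}$ satisfies
\begin{equation}\label{adjk}
m_k(t)\leqslant m_k(s)+\int_s^t\ip{p_k}{B_X}+e_k
\end{equation}
for all $s<t$ in $J$ outside a null set. The same holds in the two endpoint cases of Definition \ref{mult}(iii), with $\alpha_k$ in place of $\alpha$.
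\end{enumerate}
\end{Definition}

\begin{Theorem}\label{FJ}\textbf{Asymptotic Fritz John conditions:}
If the process is optimal on a branch $E$, then there is an asymptotic multiplier for $E$.
\end{Theorem}

\begin{proof}
\emph{Step I. Penalization.} Let $\mathcal V$ be the set of all variations in $E$ within distance $\rho$ of $(x^*(0),\mu^*)$, with $\rho$ as in Definition \ref{opt}. It is complete for the metric \eqref{metric}. It is also weak-$*$ sequentially compact in $\R^n\times L^1(0,T;C(U))^*$, and weak-$*$ convergence in $\mathcal V$ implies uniform convergence of the trajectories \cite{Warga}. On $\mathcal V$ define
\[
P=d_{S_0}(y(0))^2+d_{S_1}(y(T))^2+\sum_{i=1}^q\int_{E_i}d_{C_i}(y(t))^2dt,\qquad\Phi_k=\varphi(y(0),y(T))+kP .
\]
At the reference process, $\Phi_k=\varphi^*$. Since $\varphi$ is bounded on $\mathcal V$, the penalty $P$ tends to zero along any sequence of $1/k$-minimizers of $\Phi_k$. Every weak-$*$ cluster point of such a sequence is thus feasible, and has cost at least $\varphi^*$. Hence
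\[
\varepsilon_k^2:=\varphi^*-\inf_{\mathcal V}\Phi_k+1/k\to0 .
\]
By Ekeland's principle \cite{Ek}, there is $a_k=(y_k(0),\beta^k)\in\mathcal V$ within distance $\varepsilon_k$ of the reference such that $\Phi_k(a_k)\leqslant\varphi^*$ and $a_k$ minimizes $\Phi_k+\varepsilon_k\dist(\cdot,a_k)$ on $\mathcal V$. Its trajectory $y_k$ satisfies
\begin{equation}\label{conv}
\|y_k-x^*\|_{L^\infty}+\|\dot y_k-\dot x^*\|_{L^\infty}\to0,\qquad kP(a_k)\leqslant\varphi^*-\varphi(y_k(0),y_k(T))\to0 .
\end{equation}
From now on $k$ is so large that $\varepsilon_k<\rho$.

\emph{Step II. The costate.} Choose measurably a point $\pi_i(t)\in C_i$ nearest to $y_k(t)$. Choose points $\sigma_0\in S_0$ and $\sigma_1\in S_1$ nearest to $y_k(0)$ and $y_k(T)$. Put
\[
\nu(t)=2k\sum_{i\in I_E(t)}(y_k(t)-\pi_i(t)),\qquad\nu_0=2k(y_k(0)-\sigma_0),\qquad\nu_1=2k(y_k(T)-\sigma_1).
\]
Let $g_0,g_1$ be the partial gradients of $\varphi$ at $(y_k(0),y_k(T))$, and let $\tilde p_k$ solve
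\[
\dot{\tilde p}_k=-D_xf(y_k,\beta^k_t)^\top\tilde p_k+\nu,\qquad\tilde p_k(T)=-g_1-\nu_1 .
\]
Take a direction $(h_0,\omega)$ such that $a_k+s(h_0,\omega)\in\mathcal V$ for small $s>0$. The derivative $h$ of the trajectory with respect to $s$ solves
\[
\dot h=D_xf(y_k,\beta_t^k)h+f(y_k,\omega_t),\qquad h(0)=h_0 .
\]
Each squared distance in $P$ is bounded above by the squared distance to the chosen nearest point, with equality at $s=0$. So the upper right derivative of $\Phi_k$ in this direction is at most
\[
\ip{g_0+\nu_0}{h_0}+\ip{g_1+\nu_1}{h(T)}+\int_0^T\ip\nu h
=\ip{g_0+\nu_0-\tilde p_k(0)}{h_0}-\int_0^T\ip{\tilde p_k}{f(y_k,\omega_t)} .
\]
By the choice of $a_k$, this quantity is at least $-\varepsilon_k\max\{|h_0|,\operatorname{ess\,sup}\|\omega_t\|\}$.

We use three kinds of directions. The first has $\omega=0$ and arbitrary $h_0$. The second has $h_0=0$ and $\omega_t=\mathbf 1_A(t)\delta_{u(t)}$, where $u(t)$ is a measurable maximizer in $M_{I_E(t)}(y_k(t),\tilde p_k(t))$. The third has $h_0=0$ and $\omega_t=-\mathbf 1_A(t)\beta^k_t$. Here $A$ is any measurable set. We obtain
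\begin{equation}\label{three}
|\tilde p_k(0)-g_0-\nu_0|\leqslant\varepsilon_k,\qquad
\int_0^TM_{I_E(t)}(y_k,\tilde p_k)^+\leqslant\varepsilon_k,\qquad
\int_0^T\big(-\ip{\tilde p_k}{\dot y_k}\big)^+\leqslant2\varepsilon_k .
\end{equation}

\emph{Step III. Normalization.} Put $\alpha_k=(1+\|\tilde p_k\|_{L^1})^{-1}$ and $p_k=\alpha_k\tilde p_k$. Then $\alpha_k+\|p_k\|_{L^1}=1$. Property (i) of Definition \ref{asym} follows from \eqref{conv} and \eqref{three}.

Let $(X,J)$ be a test pair. The field $X$ is inward for $C_i$ on a neighbourhood of the compact set $x^*(J\cap\cl E_i)$. For $t\in J\cap E_i$ we have $|\pi_i(t)-x^*(t)|\leqslant2|y_k(t)-x^*(t)|$, so $\pi_i(t)$ lies in this neighbourhood for large $k$. By \eqref{inw} and \eqref{conv},
\[
\int_J\ip{\nu}{X(y_k)}^+\leqslant2\ell\,kP(a_k)\to0 .
\]
On the other hand,
\[
\frac d{dt}\ip{p_k}{X(y_k)}=\alpha_k\ip\nu{X(y_k)}+\ip{p_k}{DX(y_k)\dot y_k-D_xf(y_k,\beta^k_t)X(y_k)},
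\]
and the vector in the last bracket converges to $B_X$ in $L^\infty$. Integration gives \eqref{adjk}.

If $X$ is inward for $S_0$ near $x^*(0)$, then $\ip{\nu_0}{X(y_k(0))}\leqslant2\ell kP(a_k)$. Together with \eqref{three}, this gives
\[
\ip{p_k(0)}{X(y_k(0))}\leqslant\alpha_k\ip{\nabla_0\varphi}{X(x^*(0))}+o(1).
\]
In the same way, if $X$ is inward for $S_1$ near $x^*(T)$, then
\[
\ip{p_k(T)}{X(y_k(T))}\geqslant-\alpha_k\ip{\nabla_1\varphi}{X(x^*(T))}-o(1).
\]
These inequalities give the two endpoint cases.
\end{proof}

The multipliers $\nu$ of the state constraints do not enter the normalization, and we have no bound on them. It remains to prevent $p_k$ from concentrating, or from oscillating to a zero limit.

\section{The Maximum Principle and Weak Constraint Qualifications}

The adjoint inequality controls some components of the costate. The qualification below asks that the maximum condition control the others.

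Let $\mathcal Y(\tau)$ consist of the fields $X$ and $-X$ with $X\in\mathcal X(\tau)$, with two exceptions. At $\tau=0$, the sign $+$ is allowed only if $X$ is inward for $S_0$ near $x^*(0)$. At $\tau=T$, the sign $-$ is allowed only if $X$ is inward for $S_1$ near $x^*(T)$. Put
\[
\mathcal N(\tau)=\{\xi\in\R^n\mid\ip\xi{Y(x^*(\tau))}\leqslant0~~\forall~Y\in\mathcal Y(\tau)\}.
\]
For $0<\tau<T$, this is the subspace orthogonal to all the vectors $X(x^*(\tau))$, $X\in\mathcal X(\tau)$.

\begin{Definition}\label{qn}\textbf{Quasinormal branch:}
A branch $E$ is \emph{quasinormal at $\tau$} if there is no $\xi\neq0$ such that
\begin{enumerate}
\item[(i)] $\xi\in\mathcal N(\tau)$;
\item[(ii)] for every $k\in\mathbb N$ there is a set of positive measure in $[\tau-1/k,\tau+1/k]\cap[0,T]$ on which $D(t,\xi)\leqslant1/k$.
\end{enumerate}
It is \emph{quasinormal} if this holds at every $\tau\in[0,T]$.
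\end{Definition}

The condition is local in time and does not involve the cost function $\varphi$. It can often be checked without knowing the switching structure.

\begin{Proposition}\label{suff}
A branch is quasinormal at $\tau$ in each of the following cases.
\begin{enumerate}
\item[{\rm(a)}] No set is binding at $\tau$.
\item[{\rm(b)}] We have $0<\tau<T$, the binding sets are locally defined by finitely many $C^1$ inequalities $g_j\leqslant0$, and some vector $d$ satisfies $\ip{\nabla g_j(x^*(\tau))}d<0$ for all the active ones.
\item[{\rm(c)}] Near $x^*(\tau)$ the binding sets have the form $\psi^{-1}(A_i)$, with one $C^2$ submersion $\psi$ into $\R^r$ and arbitrary closed sets $A_i$, and one of the following holds:
\begin{enumerate}
\item[{\rm(c1)}] $0\in\inte\big(D\psi(x^*(\tau))F_{\{i\}}(x^*(\tau))\big)$ whenever $\tau\in\cl E_i$ (normal controllability);
\item[{\rm(c2)}] $r=1$, and $|\ip{\nabla\psi(x^*(\tau))}{\dot x^*(t)}|$ is essentially bounded away from zero near $\tau$ (transversality);
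\item[{\rm(c3)}] $r=1$, and $\ip{\nabla\psi(x^*(\tau))}{f(x^*(\tau),u)}\neq0$ whenever $u\in U_i$ and $\tau\in\cl E_i$ (no tangent control).
\end{enumerate}
\end{enumerate}
\end{Proposition}

\begin{proof}
In case (a), all fields belong to $\mathcal X(\tau)$. In case (b), all constant fields close to $d$ do. In both cases $\mathcal N(\tau)=\{0\}$.

In case (c), the fields tangent to the fibres of $\psi$ near $x^*(\tau)$ belong to $\mathcal X(\tau)$ with both signs. So each nonzero $\xi\in\mathcal N(\tau)$ has the form $D\psi(x^*(\tau))^\top\zeta$ with $\zeta\neq0$. Under (c1) or (c3), we have $M_I(x^*(\tau),\xi)\neq0$ for every nonempty $I\subset\{i\mid\tau\in\cl E_i\}$. There are finitely many such sets, and $I_E(t)$ is one of them for almost all $t$ near $\tau$. By the first inequality in \eqref{Dlow}, $D(t,\xi)$ is essentially bounded away from zero near $\tau$. Under (c2), the same follows from the second inequality in \eqref{Dlow}.
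\end{proof}

Case (c1) covers corners of any codimension. If $\psi$ is the projection onto the state variables other than the clock and the cost, it covers arbitrary closed regions in these variables when the modes are locally controllable. Case (c3) includes sliding motions of Filippov systems.

\begin{Lemma}\label{compact}
Let $E$ be quasinormal. Then every asymptotic multiplier has a subsequence such that $\alpha_k\to\alpha$ and $p_k\to p$ weakly in $L^1$, where $(\alpha,p)$ is a nonzero multiplier for $E$. Moreover, the multipliers with $\alpha+\|p\|_{L^1}=1$ are bounded in $L^\infty$.
\end{Lemma}

\begin{proof}
\emph{Step I. A pointwise estimate.} Fix $\tau\in[0,T]$ and a unit vector $\xi_0$. By quasinormality, either $\ip{\xi_0}{Y(x^*(\tau))}>0$ for some $Y\in\mathcal Y(\tau)$, or $D(t,\xi_0)$ is essentially bounded away from zero near $\tau$. Both properties persist, with uniform bounds, for $\xi$ near $\xi_0$. Covering the unit sphere, we find $\gamma>0$ and finitely many fields $Y_j=\pm X_j\in\mathcal Y(\tau)$ such that
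\begin{equation}\label{key}
\gamma|\xi|\leqslant D(t,\xi)+\sum_j\ip\xi{Y_j(y)}^+
\end{equation}
for all $\xi\in\R^n$, almost all $t$ near $\tau$ and all $y$ near $x^*(\tau)$.

Choose $\delta\in(0,T/2)$ so small that $J=[\tau-2\delta,\tau+2\delta]\cap[0,T]$ forms a test pair with every $X_j$, and that \eqref{key} applies to $y=y_k(t)$ for almost all $t\in J$ and large $k$. If $0<\tau<T$, we also require $J\subset(0,T)$. Put $J'=\{t\in J\mid|t-\tau|<\delta\}$.

\emph{Step II. The tested components.} We bound $\ip{p_k(t)}{Y_j(y_k(t))}$ from above for $t\in J'$, using \eqref{adjk} for $X_j$.

Suppose that $Y_j=X_j$. If $\tau>0$, we average the earlier time in \eqref{adjk} over $(\tau-2\delta,\tau-\delta)$. If $\tau=0$, then $X_j$ is inward for $S_0$, and we take the earlier time equal to $0$.

Suppose that $Y_j=-X_j$. If $\tau<T$, we average the later time over $(\tau+\delta,\tau+2\delta)$. If $\tau=T$, then $X_j$ is inward for $S_1$, and we take the later time equal to $T$.

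In every case, for almost all $t\in J'$,
\[
\ip{p_k(t)}{Y_j(y_k(t))}\leqslant b_{jk}:=|A_{jk}|+\sup_{s,s'\in J}\Big|\int_s^{s'}\ip{p_k}{B_{X_j}}\Big|+|e_k| .
\]
Here $A_{jk}$ is either the mean of $\ip{p_k}{X_j(y_k)}$ over a fixed interval or a fixed multiple of $\alpha_k$. With \eqref{key} this gives
\begin{equation}\label{bound}
\gamma|p_k(t)|\leqslant D(t,p_k(t))+\sum_jb_{jk}\qquad\text{for almost all }t\in J'.
\end{equation}

\emph{Step III. Passage to the limit.} The numbers $b_{jk}$ are bounded, because $\alpha_k+\|p_k\|_{L^1}=1$. Finitely many of the intervals $J'$ cover $[0,T]$. So there is a constant $c$ such that, for large $k$,
\[
|p_k(t)|\leqslant c\,\big(1+D(t,p_k(t))\big)\qquad\text{for almost all }t\in[0,T].
\]
For a normalized exact multiplier we have $y_k=x^*$, $e_k=0$ and $D=0$, so the same estimate proves the last assertion of the lemma.

In general, $p_k$ is the sum of a sequence bounded in $L^\infty$ and a sequence tending to zero in $L^1$. Along a subsequence, $\alpha_k\to\alpha$ and $p_k$ converges weakly in $L^1$ to some $p\in L^\infty$. The functional $p\mapsto\int D(t,p)\,dt$ is nonnegative, convex and continuous on $L^1$, so $D(t,p(t))=0$ almost everywhere.

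For every test pair, $m_k\to m_X$ weakly in $L^1$. The integrals in \eqref{adjk} converge uniformly in $s$ and $t$, because the $p_k$ are equi-integrable. Average \eqref{adjk} over short intervals around two Lebesgue points of $m_X$, let $k\to\infty$, and then shrink the intervals. This gives \eqref{adj}. The endpoint cases follow in the same way. Hence $(\alpha,p)$ is a multiplier.

\emph{Step IV. Nontriviality.} Suppose that $\alpha=0$ and $p=0$. By the convergence established in Step III, all three terms of $b_{jk}$ tend to zero. Integrating \eqref{bound} and summing over the finite cover gives $\|p_k\|_{L^1}\to0$. This contradicts $\alpha_k+\|p_k\|_{L^1}=1$.
\end{proof}

\begin{Theorem}\label{main}\textbf{Maximum principle:}
Let the process be optimal on a quasinormal branch $E$. Then there are $\alpha\geqslant0$ and $p\in L^\infty(0,T;\R^n)$ with
\[
\alpha+\|p\|_{L^1}>0
\]
that satisfy the maximum condition, the adjoint inequality and the transversality conditions of Definition \ref{mult}.

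In particular, this holds for every quasinormal branch of a strong local minimizer of {\rm(P)}. It also holds for the smallest branch of a strong local minimizer of the mixed-integer problem, if that branch is quasinormal and all the sets $f(x,U_i)$ are convex.
\end{Theorem}

\begin{proof}
Combine Theorem \ref{FJ}, Lemma \ref{compact} and Remark \ref{apply}.
\end{proof}

For minimizers of (P) the maximum condition can be strengthened in two ways. Applied to the smallest branch, the first gives the analogue of M-stationarity. The second concerns modes that are available only at single instants, which no condition holding almost everywhere can detect.

\begin{Theorem}\label{junction}\textbf{Enhanced maximum conditions:}
Let $(x^*,\mu^*)$ be a strong local minimizer of {\rm(P)}.
\begin{enumerate}
\item[{\rm(a)}] Every quasinormal branch has a nonzero multiplier such that, for all $i$, $M_{\{i\}}(x^*(t),p(t))\leqslant0$ for almost all $t$ with $x^*(t)\in\inte C_i$.
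\item[{\rm(b)}] Let the largest branch be quasinormal. Call $\tau\in(0,T)$ controllable if $M(x^*(\tau),\xi)>0$ for all nonzero $\xi\in\mathcal N(\tau)$. Then this branch has a nonzero multiplier such that, for every controllable $\tau$, some $\bar p\in\R^n$ satisfies
\begin{equation}\label{junc}
M(x^*(\tau),\bar p)\leqslant0,\qquad m_X(\tau+)\leqslant\ip{\bar p}{X(x^*(\tau))}\leqslant m_X(\tau-)\quad\forall~X\in\mathcal X(\tau).
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) For $k\in\mathbb N$, add to each $E_i$ the compact set of times at which $x^*$ has distance at least $1/k$ from $\R^n\setminus C_i$. The binding sets do not change, and $D$ does not decrease. So the new branch is quasinormal, and Theorem \ref{main} gives a normalized multiplier $(\alpha_k,p_k)$ for it. These are multipliers for $E$, and hence form an asymptotic multiplier for $E$. Lemma \ref{compact} gives a nonzero weak limit, which inherits the additional inequalities by convexity.

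(b) First let $\Theta$ be a finite set of controllable times. Add to the problem a rest mode, with $f=0$ and region $\R^n$. At each $\tau\in\Theta$, insert into the process a pause of length one in this mode.

The paused process is optimal on its largest branch. Indeed, take a feasible variation within distance $\rho$, and discard the mass it puts on the rest mode. The remaining mass is at most $\rho$ on the pauses and within $\rho$ of $1$ elsewhere. Using its integral as the new time, we obtain an admissible process of (P) whose trajectory and final time are within $O(\rho)$ of those of $x^*$.

This branch is also quasinormal, because $D(t,\xi)=M(x^*(\tau),\xi)^+$ on the pause at $\tau$. So Theorem \ref{main} gives a nonzero multiplier $(\alpha,\tilde p)$.

On the pauses $B_X=0$. Deleting the pauses therefore yields a multiplier $(\alpha,p)$ for the original largest branch. The value of $\tilde p$ at a Lebesgue point inside the pause at $\tau$ satisfies \eqref{junc}. If $(\alpha,p)$ were zero, \eqref{junc} would show that each such value lies in $\mathcal N(\tau)$, and controllability would force it to vanish. Then $(\alpha,\tilde p)$ would be zero. Hence $(\alpha,p)\neq0$.

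To treat all controllable times together, let $\Lambda$ be the weak closure of the set of normalized multipliers for the largest branch. By Lemma \ref{compact}, $\Lambda$ is bounded in $L^\infty$, hence weakly compact and metrizable, and it consists of nonzero multipliers. For a controllable $\tau$, let $\Lambda_\tau$ be the set of its elements for which \eqref{junc} has a solution. We have shown that the sets $\Lambda_\tau$ have the finite intersection property. It remains to show that they are closed.

Take a convergent sequence $(\alpha_k,p_k)$ in $\Lambda_\tau$, with solutions $\bar p_k$ of \eqref{junc}. For each $X\in\mathcal X(\tau)$, the numbers $\ip{\bar p_k}{X(x^*(\tau))}$ are bounded. If $|\bar p_k|\to\infty$ along a subsequence, a cluster point of $\bar p_k/|\bar p_k|$ would be a unit vector $\xi\in\mathcal N(\tau)$ with $M(x^*(\tau),\xi)\leqslant0$, which is impossible. So we may assume that $\bar p_k\to\bar p$. By \eqref{adj} and \eqref{junc},
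\[
\ip{p_k(t)}{X(x^*(t))}\leqslant\ip{\bar p_k}{X(x^*(\tau))}+c(t-\tau)
\]
for almost all $t>\tau$ near $\tau$, with $c$ and the neighbourhood independent of $k$. A corresponding lower bound holds for $t<\tau$. Both bounds pass to the weak limit and give \eqref{junc} for $\bar p$.
\end{proof}

For illustration, consider fastest travel in the plane at speed at most $1$, with a straight road along which speed $2$ is allowed. A straight path crossing the road at an angle $\vartheta\in(0,\pi/2]$ satisfies Definition \ref{mult} for every $\vartheta$. Condition \eqref{junc} requires $2\cos\vartheta\leqslant1$, and so rules out the shallow crossings.

We next give a form of the qualification that does not refer to a trajectory.

\begin{Definition}\textbf{Quasinormal point:}
A point $x\in\mathcal C$ is \emph{quasinormal} if there is no $\xi\neq0$ such that
\begin{enumerate}
\item[(i)] $\ip\xi{X(x)}\geqslant0$ for every $C^1$ field $X$ that is inward near $x$ for all the sets $C_i$;
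\item[(ii)] there is a sequence $x^k\to x$ in $\mathcal C$ with $M(x^k,\xi)\to0$.
\end{enumerate}
\end{Definition}

By the proof of Proposition \ref{suff}, this holds if all the regions have the form $\psi^{-1}(A_i)$ near $x$, and (c1) or (c3) holds at $x$ for all $i\in I(x)$. For a single mode with a smooth state constraint, it follows from the usual inward pointing condition.

\begin{Lemma}\label{fields}
Let $K\subset\mathcal C$ be a compact set of quasinormal points. There are $\gamma>0$ and compactly supported $C^1$ fields $X_1,\dots,X_N$, inward on $\R^n$ for all the sets $C_i$, such that
\[
\max\big\{|M(x,\xi)|,\,-\ip\xi{X_1(x)},\dots,-\ip\xi{X_N(x)}\big\}\geqslant2\gamma|\xi|\qquad\forall~x\in K,\ \xi\in\R^n .
\]
\end{Lemma}

\begin{proof}
Let $x\in K$ and $|\xi|=1$. Either $|M(\cdot,\xi)|$ is bounded away from zero on $\mathcal C$ near $x$, or $\ip\xi{X(x)}<0$ for a field $X$ that is inward near $x$ for all the $C_i$. In the second case, multiplying $X$ by a nonnegative cutoff makes it compactly supported and inward on $\R^n$. Both alternatives persist near $(x,\xi)$ with uniform bounds. A finite cover of $K\times\{|\xi|=1\}$ gives the result.
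\end{proof}

\begin{Corollary}\textbf{Normal multipliers:}
Suppose that every point $x^*(t)$ is quasinormal and that $x^*(T)$ lies on the boundary of no $C_i$. Then the largest branch is quasinormal, and its multipliers satisfy $\|p\|_{L^\infty}\leqslant c|p(T)|$ for some constant $c$. If the terminal constraint only fixes the value of a clock, every nonzero multiplier for this branch has $\alpha>0$.
\end{Corollary}

\begin{proof}
For $\tau<T$, each $\xi\in\mathcal N(\tau)$ satisfies $\ip\xi{X(x^*(\tau))}\geqslant0$ for all $X\in\mathcal X(\tau)$. So quasinormality at $\tau$ follows from \eqref{Dlow}. At $T$ it follows from Proposition \ref{suff}(a), and $p$ is Lipschitz near $T$.

Apply Lemma \ref{fields} to $K=x^*([0,T])$. Each $(X_j,[0,T])$ is a test pair, and $M(x^*,p)=0$ almost everywhere. Hence
\[
2\gamma|p(t)|\leqslant\max_j\big(-m_{X_j}(t)\big)^+\leqslant c'|p(T)|+c'\int_t^T|p|,
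\]
and Gronwall's inequality gives the bound.

If only a clock is fixed and $\alpha=0$, transversality shows that only the clock component of $p(T)$ can be nonzero. Letting $t\to T$ in $\ip{p(t)}{\dot x^*(t)}=0$ shows that this component vanishes too. Hence $p=0$.
\end{proof}

The next example shows that the conclusion of Theorem \ref{main} cannot be improved to the usual form with finite measures.

\begin{Example}\label{spiral}\textbf{A costate of infinite variation.}
Let $R$ be the counterclockwise rotation of $\R^2$ by a right angle. Put $w=(-2,1)$ and $B=\{v\mid|v_1|+|v_2|\leqslant1/2\}$. For $j=0,1,2,3$, mode $j$ is allowed in the closed quadrant $R^j\R^2_+$ and has the velocity set $\conv(\{R^jw\}\cup B)$. We add a clock $s$ with $s(0)=0$, and minimize $s(T)$ subject to $x(0)=(1,0)$ and $x(T)=0$. Every branch is quasinormal by Proposition \ref{suff}(c1).

Let $V(x)=|x_1|+|x_2|$. Along an admissible trajectory, $\frac d{dt}V(x)=\dot x_1+\dot x_2$ at almost every time at which $x$ lies in the open first quadrant or on the positive $x_1$-axis. At these times $\dot x\in\conv(\{w,R^{-1}w\}\cup B)$, where $R^{-1}w=(1,2)$. So $\frac d{dt}V(x)\geqslant-1$ there. By symmetry, this holds almost everywhere, and the cost is at least $1$.

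The value $1$ is attained by the following spiral. For $j=0,1,2,\dots$, it runs from $2^{-j}R^j(1,0)$ to $2^{-j-1}R^{j+1}(1,0)$ with velocity $R^jw$, which takes time $2^{-j-1}$.

Consider a multiplier for any branch of the spiral. By Remark \ref{classical} and transversality, $p_s=-\alpha$, and $p_x$ is a constant $R^j(a_j,b_j)$ on the $j$-th segment. The maximum condition gives $-2a_j+b_j=\alpha$. Continuity of the tangential component at the end of the segment gives $a_{j+1}=b_j$. Hence
\[
a_{j+1}+\alpha=2(a_j+\alpha).
\]
Since $p$ is bounded, $a_j=b_j=-\alpha$ for all $j$. A nonzero multiplier therefore has $\alpha>0$, and $p_x=-\alpha R^j(1,1)$ has infinitely many jumps of length $2\alpha$.
\end{Example}

\begin{Example}\label{need}\textbf{The qualification cannot be dropped.}
Consider two modes with the common dynamics $\dot x_1=x_2$, $\dot x_2=u\in[-1,1]$, $\dot s=1$. Mode 1 is allowed everywhere and has $\dot z=1$. Mode 2 is allowed on $\{x_1=0\}$ and has $\dot z=0$. We start at $(x_1,x_2,s,z)=(1,0,0,0)$, require $s(T)=3$, and minimize $z(T)$.

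At almost every time with $x_1=0$ we also have $x_2=0$. If $x_2(t)=0$, then $|x_1(t)-1|\leqslant t^2/4$. So mode 2 has weight zero almost everywhere before time $2$, and $z(T)\geqslant2$. Equality is attained by $u=-1$ on $(0,1)$ and $u=1$ on $(1,2)$ in mode 1, followed by $u=0$ in mode 2.

For any branch of this minimizer, a multiplier has $p_z=-\alpha$, a constant $p_s$, and a Lipschitz $p_2$ with $\dot p_2=-p_1$. On $(2,3)$ the maximum condition gives $p_s=0$ and $p_2=0$. On $(0,2)$ no set is binding, so $p_1$ is constant and $p_2(t)=p_1(2-t)$. The maximum condition requires $p_2\leqslant0$ on $(0,1)$ and $p_2\geqslant0$ on $(1,2)$. Hence $p_1=p_2=0$ almost everywhere. Now $\ip p{\dot x^*}=0$ on $(0,2)$ gives $\alpha=0$. Thus no branch has a nonzero multiplier.
\end{Example}

\section{Local Error Bound}

The costate is the multiplier of the differential equation, and it is bounded in $L^\infty$. This suggests an error bound in terms of the $L^1$ norm of the residual
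\[
r(t)=\dist\big(\dot y(t),F(y(t))\big)
\]
of an arc $y$ in $\mathcal C$. This residual also accounts for the vanishing constraints. Indeed, for any relaxed control $\mu$, moving the mass of the forbidden modes to an allowed one shows that
\[
r(t)\leqslant|\dot y(t)-f(y(t),\mu_t)|+2\sup|f|\sum_{i:\,G_i(y(t))>0}H_i(t).
\]
Since $F$ is discontinuous, a small displacement of $y$ can make a mode unavailable, and Filippov's iteration breaks down. We therefore displace $y$ only by flows of inward fields.

\begin{Theorem}\label{eb}\textbf{Local error bound:}
Let $K\subset\mathcal C$ be a compact set of quasinormal points, and let $T>0$. There are $\delta,c>0$ with the following property. Let $y:[0,T]\to K$ be absolutely continuous, with $r(t)\leqslant\delta$ almost everywhere. Then there are an increasing bi-Lipschitz map $\theta$ of $[0,T]$ onto an interval $[0,T']$, and a solution of $\dot x\in F(x)$ on $[0,T']$ with $x(0)=y(0)$, such that
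\[
|\theta(t)-t|+|x(\theta(t))-y(t)|\leqslant c\int_0^tr(s)\,ds\qquad\forall~t\in[0,T].
\]
\end{Theorem}

\begin{proof}
\emph{Step I. Correcting one velocity.} Take $\gamma$ and $X_1,\dots,X_N$ from Lemma \ref{fields}. The maps $F_I$ and $X_j$ are Lipschitz. So there is $\eta>0$ such that, for $a\in K$, $I=I(a)$ and $|z-a|\leqslant\eta$,
\[
\max\big\{|M_I(z,\xi)|,\,-\ip\xi{X_1(z)},\dots,-\ip\xi{X_N(z)}\big\}\geqslant\gamma|\xi|\qquad\forall~\xi .
\]
For $w\in F_I(z)$ we have $-\ip\xi w\geqslant-M_I(z,\xi)$. Comparing support functions, we see that the convex hull of $F_I(z)$ and the points $-w,-X_1(z),\dots,-X_N(z)$ contains the ball of radius $\gamma$ about $0$.

Now let $0\leqslant b\leqslant1/2$ and $\dist(v,F_I(z))\leqslant\gamma b$. Let $w\in F_I(z)$ be nearest to $v$. Then
\[
v-w=\kappa'w'-\kappa w-\sum_j\lambda_jX_j(z)
\]
for some $w'\in F_I(z)$ and nonnegative coefficients with sum $b$. Since $F_I(z)$ is convex,
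\begin{equation}\label{corr}
v+\sum_j\lambda_jX_j(z)=(1-\kappa)w+\kappa'w'\in[1-b,1+b]\cdot F_I(z),\qquad|\lambda|_1:=\sum_j\lambda_j\leqslant b .
\end{equation}
The set $[1-b,1+b]\cdot F_I(z)$ is convex and compact.

\emph{Step II. Deforming the arc.} Let $\lambda:[0,T]\to\R^N_+$ be measurable, with $|\lambda(t)|_1\leqslant1/2$. Let $\Psi_t$ be the flow of the field $\sum_j\lambda_j(t)X_j$, with $\Psi_0={\rm id}$. By \eqref{inw}, along this flow the derivative of $d_{C_i}^2$ is at most a constant times $d_{C_i}^2$. Gronwall's inequality gives $\Psi_t(C_i)\subset C_i$ for all $i$. It also gives
\[
\sup|\Psi_t-{\rm id}|+\sup\|D\Psi_t-{\rm Id}\|\leqslant c_1\int_0^t|\lambda|_1 .
\]
Put $z^\lambda(t)=\Psi_t(y(t))$ and $v^\lambda(t)=D\Psi_t(y(t))\dot y(t)$. Then
\begin{equation}\label{z}
I(y(t))\subset I(z^\lambda(t)),\qquad\dot z^\lambda=v^\lambda+\sum_j\lambda_jX_j(z^\lambda)\quad\text{almost everywhere}.
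\end{equation}
We take $\delta\leqslant1$, so that $|\dot y|\leqslant\sup|f|+1$. With a constant $c_2$ independent of $y$ and $\lambda$, we obtain
\begin{equation}\label{res}
\dist\big(v^\lambda(t),F_{I(y(t))}(z^\lambda(t))\big)\leqslant r(t)+c_2\int_0^t|\lambda|_1 .
\end{equation}
Let $b$ be the solution of $\gamma b(t)=r(t)+c_2\int_0^tb$. With $c_3=\gamma^{-1}e^{c_2T/\gamma}$, we have $0\leqslant b\leqslant c_3\delta$ and $\int_0^tb\leqslant c_3\int_0^tr$. Fix $\delta$ so small that $c_3\delta\leqslant1/2$ and $c_1c_3T\delta\leqslant\eta$.

\emph{Step III. A fixed point.} The set
\[
\mathcal A=\{\lambda\in L^2(0,T;\R^N)\mid\lambda(t)\geqslant0,\ |\lambda(t)|_1\leqslant b(t)\text{ almost everywhere}\}
\]
is convex, weakly compact and weakly metrizable. For $\lambda\in\mathcal A$, let $\Gamma(\lambda)$ be the set of all $\lambda'\in\mathcal A$ such that, for almost all $t$,
\[
v^\lambda(t)+\sum_j\lambda'_j(t)X_j(z^\lambda(t))\in[1-b(t),1+b(t)]\cdot F_{I(y(t))}(z^\lambda(t)).
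\]
This set is convex. We have $|z^\lambda-y|\leqslant\eta$, and the right side of \eqref{res} is at most $\gamma b(t)$. So $\Gamma(\lambda)$ is nonempty by \eqref{corr} and measurable selection.

The equations for $\Psi_t$ and $D\Psi_t$ are linear in $\lambda$, and the $X_j$ and $DX_j$ are bounded and uniformly continuous. Hence weak convergence of $\lambda$ in $\mathcal A$ implies convergence of $z^\lambda$ and $v^\lambda$ in $L^\infty$. Since the sets on the right above are convex and compact, $\Gamma$ has a weakly closed graph.

By the Kakutani--Fan--Glicksberg theorem, a closed-graph map with nonempty convex values from a compact convex subset of a locally convex space into itself has a fixed point. Let $\lambda\in\Gamma(\lambda)$ and $z=z^\lambda$.

By \eqref{z} and measurable selection, $\dot z(t)=\sigma(t)w(t)$, where $|\sigma(t)-1|\leqslant b(t)\leqslant1/2$ and
\[
w(t)\in F_{I(y(t))}(z(t))\subset F(z(t)).
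\]
Put $\theta(t)=\int_0^t\sigma$ and $x=z\circ\theta^{-1}$. Then $\dot x\in F(x)$ and $x(0)=y(0)$. Finally,
\[
|\theta(t)-t|+|z(t)-y(t)|\leqslant(1+c_1)\int_0^tb\leqslant(1+c_1)c_3\int_0^tr .\qedhere
\]
\end{proof}

\begin{Remark}
The pointwise restriction $r\leqslant\delta$ is needed. Take $\dot x=-1$ on $C_1=(-\infty,0]$ and $\dot x=1$ on $C_2=[0,\infty)$. Every point is quasinormal. The arc $y(t)=t-\varepsilon$ has $\int r=2\varepsilon$, but the only solution starting at $-\varepsilon$ moves in the opposite direction.
\end{Remark}

\section{Concluding Remarks}

We have carried the Fritz John approach for vanishing constraints over to continuous time. Under quasinormality, it gives a nondegenerate maximum principle with no assumption on the switching times. The pointwise form of the qualification gives a local error bound. Example \ref{spiral} explains why the multipliers of the state constraints must be left out of the normalization: they need not be finite measures.

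Two questions remain. First, quasinormality can fail at a contact of higher order with a two-sided constraint, as in Example \ref{need}, where a valid principle would have to allow further jumps of the costate. Second, our multipliers depend on the branch. It would be useful to know when a single multiplier serves the smallest and the largest branch, which would be the continuous time form of S-stationarity.

\end{document}
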